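# Convex Sets with Convex Duality Image in $L_p$: Sign Erasure and a Two-Point Criterion for Generating a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset $C$ of real $L_p$, $1<p<2$, is called doubly convex if $C$ and its image under the normalized duality mapping $J$ are both convex. We show that if $C$ is closed and doubly convex and $u,z\in C$, then $JC$ contains the function obtained from $Ju$ by erasing its values where $uz<0$. Consequently, a closed doubly convex set spanning at least two dimensions either admits a linear functional that is nonnegative and not identically zero on it, or contains a ball of its closed span about the origin. The radius is comparable to the largest norm in the set, with a constant that is optimal within a factor $\sqrt2$. For $\sigma$-finite Borel measures on Polish spaces, a two-point condition characterizes the countable sets whose closed doubly convex hull contains a ball about the origin. In $L_p[0,1]$, three functions can generate such a ball; two cannot, but they can generate a noncompact set.

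## 1. Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, and let $J:E\to E^*$ be its normalized duality mapping. Two points of $E$ can be averaged in the usual way or by the dual formula

$$J^{-1}(\delta Jx+(1-\delta)Jw),\qquad 0\le\delta\le1. \tag{1.1}$$

In 2009, Chuayjan and Thianwan [1] studied a hybrid projection algorithm on a closed convex set $C$ which contains the steps

$$\begin{gathered}w_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\qquad y_n=J^{-1}(\delta_nJx_n+(1-\delta_n)Jw_n),\\ z_n=J^{-1}(\alpha_nJx_n+\beta_nJTx_n+\gamma_nJSy_n).\end{gathered}\tag{1.2}$$

Here $\Pi_C$ is the generalized projection of Alber [2], and $T,S$ map $C$ into itself. The term $Sy_n$ makes sense only if $y_n\in C$, which can fail (Remark 3.7). The average (1.1) remains in $C$ for all $x,w\in C$ and all $\delta$ exactly when $JC$ is convex.

We call $C$ *doubly convex* if both $C$ and $JC$ are convex, and write $\operatorname{dco}G$ for the smallest closed doubly convex set containing $G$. The following question arises from (1.2).

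*How large does a set become when it is closed under both averages?*

In a Hilbert space, $\operatorname{dco}G$ is the closed convex hull, so a finite set generates a polytope.

Doubly convex subspaces are well understood. In 1975, Calvert [3] identified the closed ones with the ranges of contractive projections. In $L_p$, these had been described by Ando [4] and Tzafriri [5]; see also [6]. In 2007, Kohsaka and Takahashi [7] showed that closedness and convexity of $JC$ characterize sunny generalized nonexpansive retracts. Cones with convex duality image were studied by Honda, Takahashi, and Yao [8], and a related question about polar cones by Németh [9]. Dual images also govern right Bregman projections [10]. In information geometry, Ohara and Ishi [11] classified the submanifolds of the probability simplex that are flat for both dual affine structures. We know of no earlier description of doubly convex hulls of finite sets in $L_p$.

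We work in $L_p$ with $1<p<2$, where the assumptions of [1] on the space hold. Theorem 3.1 shows that the two averages force a discontinuous operation, erasure along a change of sign. It applies to every closed doubly convex set, over any measure. Theorem 3.2 deduces that a closed doubly convex set spanning at least two dimensions has interior points in its closed span, unless some functional is nonnegative and not identically zero on it. Theorem 3.4 decides, for $\sigma$-finite Borel measures on Polish spaces, which countable sets generate a ball about the origin. For instance, the hull of $1$, $t$, and $-e^t$ contains a ball of $L_p[0,1]$.

Two ingredients are borrowed. Differentiating $J^{-1}$ along a segment is the classical device for subspaces [4–6], and the covering argument in Theorem 3.4 is that of the Kakutani–Stone theorem [12]. The results are close in spirit to Katznelson's theorem [13] that square roots operate only on trivial Banach function algebras.

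## 2. Preliminaries

Throughout, $L_p=L_p(\Omega,\mu)$ is real, $1<p<2$, and $q=p/(p-1)>2$. The measure is arbitrary unless stated otherwise. Put $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. For nonzero $x\in L_p$ and $y\in L_q$,

$$Jx=\|x\|^{2-p}x^{\langle p-1\rangle},\qquad J^{-1}y=\|y\|^{2-q}y^{\langle q-1\rangle}. \tag{2.1}$$

Thus $J$ is an odd, positively homogeneous homeomorphism that preserves norms and pointwise signs. In particular, the closed ball $B_r(0)$ is doubly convex.

For a nonempty convex set $C$, let $K(C)$ be the closure of $\bigcup_{t\ge0}tC$. If $C$ is doubly convex, then $JK(C)=K(JC)$, so $K(C)$ is doubly convex as well. We use the constants

$$k_p=\frac{4^{1/q}}{2-p},\qquad \kappa_p=2^{1/q}k_p^2. \tag{2.2}$$

**Lemma 2.1** ([2]). *Let $C\subset L_p$ be nonempty, closed, and convex, and let $\eta\in L_q$. Then $x=\Pi_CJ^{-1}\eta$ is the unique point of $C$ such that $\langle v-x,\eta-Jx\rangle\le0$ for all $v\in C$.*

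**Lemma 2.2** ([3–5]). *Let $X$ be a closed subspace of $L_p$ such that $JX$ is a linear subspace. Then $X$ is the range of a contractive linear projection, and $X$ is linearly isometric to $L_p(\nu)$ for some measure $\nu$.*

**Lemma 2.3.** *Let $y,h,h'\in L_q$ with $y\ne0$. Then $J^{-1}(y+th)=J^{-1}y+tH_yh+o(t)$ in $L_p$ as $t\to0$, where*

$$\langle H_yh,h'\rangle=\|y\|^2\left(\mathbb E\left[\frac hy\,\frac{h'}y\right]+(q-2)\operatorname{Cov}\left(\frac hy,\frac{h'}y\right)\right). \tag{2.3}$$

*The expectation and covariance refer to the probability measure $\|y\|^{-q}|y|^q\mu$.*

*Proof.* The difference quotients of $(y+th)^{\langle q-1\rangle}$ converge pointwise to $(q-1)|y|^{q-2}h$. For $|t|\le1$ they are dominated by $(q-1)(|y|+|h|)^{q-1}\in L_p$. Differentiating also the scalar factor in (2.1), we obtain

$$H_yh=\|y\|^{2-q}\left((q-1)|y|^{q-2}h-(q-2)\,\mathbb E[h/y]\,y^{\langle q-1\rangle}\right).$$

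Pairing with $h'$ gives (2.3). ∎

**Lemma 2.4.** *Let $\rho:L_p\to[0,\infty]$ be subadditive and positively homogeneous. Let $x,v$ be unit vectors with $xv\ge0$, and let $z$ equal, at each point, whichever of $x,v$ has the larger modulus. Suppose that $\rho(z)<\infty$ and that*

$$\rho(z')\le(\|z'\|/\|z\|)^{2-p}\rho(z)$$

*for $z'=x$ and for $z'=z-sv$, $0<s<1$. Then $\rho(x)\le k_p\rho(v)$.*

*Proof.* Subadditivity and the hypothesis give

$$\rho(z)\le(\|z-sv\|/\|z\|)^{2-p}\rho(z)+s\rho(v).$$

Subtract $\rho(z)$, divide by $s$, and let $s\downarrow0$. Since $z^{\langle p-1\rangle}v\ge|v|^p$, we get

$$\rho(v)\ge(2-p)\|z\|^{-p}\rho(z)\int z^{\langle p-1\rangle}v\,d\mu\ge(2-p)\|z\|^{-p}\rho(z).$$

Now $\rho(z)\ge\|z\|^{2-p}\rho(x)$ and $\|z\|^p\le2$. Hence $\rho(v)\ge(2-p)4^{-1/q}\rho(x)$. ∎

## 3. Main Results

We begin with the erasure principle, on which the other results depend.

**Theorem 3.1.** *Let $C\subset L_p$ be closed and doubly convex. For all $u\in C$ and $z\in K(C)$,*

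$$1_{\{uz\ge0\}}Ju\in JC. \tag{3.1}$$

*Proof.* We may assume that $u\neq0$. Put $w=Ju$. In Steps 1–3, we fix $z\in C$ and $L>0$, and set

$$d=u+Lz,\qquad M=\{ud>0\},\qquad\eta=1_Mw.$$

We shall prove that $\eta\in JC$. Consider the closed convex cone

$$O=\{x\in L_p:\ xd\ge0\text{ a.e., and }x=0\text{ a.e. on }\{d=0\}\}.$$

The closed convex set $C'=C\cap O$ contains $d/(1+L)$. Let $x=\Pi_{C'}J^{-1}\eta$ and $y=Jx$. By Lemma 2.1,

$$\langle v-x,\eta-y\rangle\le0,\qquad\forall v\in C'. \tag{3.2}$$

*Step 1. If $y\ne0$, then $\langle H_y(w-y),\eta-y\rangle\le0$.*

For small $t>0$, put

$$y_t=(1-t)y+tw,\qquad x_t=J^{-1}y_t,\qquad\tau_t=t^{q-1}(\|y_t\|/\|w\|)^{2-q}.$$

Since $JC$ is convex, $x_t\in C$. By (2.1),

$$x_t-\tau_tu=\|y_t\|^{2-q}\left(((1-t)y+tw)^{\langle q-1\rangle}-(tw)^{\langle q-1\rangle}\right).$$

The function $s\mapsto s^{\langle q-1\rangle}$ is strictly increasing. So the right side has the sign of $y$ at every point, and therefore lies in $O$. It follows that

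$$x_t+L\tau_tz=(x_t-\tau_tu)+\tau_td\in O.$$

Since $C$ is convex, the point

$$v_t=\frac{x_t+L\tau_tz}{1+L\tau_t}$$

belongs to $C'$. Because $q>2$, we have $\tau_t=o(t)$, and Lemma 2.3 gives $v_t=x+tH_y(w-y)+o(t)$. Insert $v_t$ in (3.2), divide by $t$, and let $t\downarrow0$.

*Step 2. We have $y=1_{M'}w$ for some $M'\subset M$.*

This is clear if $y=0$. Otherwise, put $a=w/y$ on $\{y\ne0\}$. On this set $y$ has the sign of $d$, so $\eta/y=a^+$. Step 1 and (2.3) yield

$$\mathbb E[(a-1)(a^+-1)]+(q-2)\operatorname{Cov}(a,a^+)\le0.$$

The covariance is nonnegative because $a^+$ is a nondecreasing function of $a$. Moreover, $(a-1)(a^+-1)\ge(a^+-1)^2$. Hence $a=1$ almost everywhere on $M'=\{y\neq0\}$, which proves the assertion.

*Step 3. We have $y=\eta$.*

By Step 2, $\eta-y=1_{M\setminus M'}w$ and $\langle x,\eta-y\rangle=0$. Taking $v=d/(1+L)$ in (3.2), we find

$$\int_{M\setminus M'}d\cdot w\;d\mu\le0.$$

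The integrand is strictly positive on $M$, so $M\setminus M'$ is null. Thus $\eta=y\in JC$.

*Step 4. Passage to $z\in K(C)$.*

Choose $z_n\in\bigcup_{t>0}tC$ converging to $z$ almost everywhere. By Step 3,

$$1_{\{u(su+z_n)>0\}}w\in JC,\qquad\forall s>0.$$

For all but countably many $s$, the set $\{u\ne0,\ su+z=0\}$ is null. For these $s$, dominated convergence and the closedness of $JC$ give $1_{\{u(su+z)>0\}}w\in JC$. As $s\downarrow0$, these sets decrease to $\{u\ne0,\ uz\ge0\}$, and (3.1) follows. ∎

Next, we show that interior points arise automatically.

**Theorem 3.2.** *Let $C\subset L_p$ be closed and doubly convex, let $X$ be its closed linear span, and suppose that $\dim X\ge2$. Put $R=\sup_{x\in C}\|x\|\in(0,\infty]$. Then exactly one of the following holds:*

*(a) some $f\in L_q$ is nonnegative on $C$ and not identically zero on $C$;*

*(b) $X$ is the range of a contractive projection, and*

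$$\{x\in X:\|x\|\le R/\kappa_p\}\subset C. \tag{3.3}$$

*In particular, (b) holds whenever $C=-C$.*

*Proof.* Clearly (b) excludes (a). Suppose that (a) fails. By the Hahn–Banach theorem, $K(C)=X$.

*Step 1. Reduction to $X=L_p$.*

The set $JX=K(JC)$ is a symmetric convex cone, hence a subspace. By Lemma 2.2, $X$ is the range of a contractive projection, and there is a linear isometry $U:L_p(\nu)\to L_p(\mu)$ with range $X$.

For $g\in L_p(\nu)$, the functional $U^*JUg$ has norm at most $\|g\|$ and takes the value $\|g\|^2$ at $g$. So the duality mapping of $L_p(\nu)$ is $U^*JU$. It sends $U^{-1}C$ onto the convex set $U^*(JC)$. Replacing $C$ by $U^{-1}C$, we may assume that $K(C)=L_p$.

*Step 2. An inequality for the gauge.*

Let $u\in C$, and let $M$ be measurable. Theorem 3.1 with $z=1_Mu-1_{\Omega\setminus M}u$ gives $1_MJu\in JC$. In particular, $0\in C$. Every measurable $g:\Omega\to[0,1]$ is a uniform limit of averages of the indicators of its upper level sets. Therefore $gJu\in JC$.

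Let $\rho(x)=\inf\{t>0:x\in tC\}$, so that $C=\{\rho\le1\}$. For $gx\ne0$, formula (2.1) gives

$$J^{-1}(g^{p-1}Jx)=(\|x\|/\|gx\|)^{2-p}gx.$$

By homogeneity, whenever $x\neq0$ and $\rho(x)<\infty$,

$$\rho(gx)\le(\|gx\|/\|x\|)^{2-p}\rho(x),\qquad0\le g\le1. \tag{3.4}$$

*Step 3. Unit vectors $x,v$ of finite gauge satisfy $\rho(x)\le\kappa_p\rho(v)$.*

Suppose first that $xv\ge0$. The function $z$ of Lemma 2.4 has the form $g(x+v)$ with $0\le g\le1$, so it has finite gauge. Both $x$ and $z-sv$ are multiples of $z$ by functions with values in $[0,1]$. By (3.4) and Lemma 2.4,

$$\rho(x)\le k_p\rho(v)\qquad\text{if }xv\ge0. \tag{3.5}$$

In general, since $\dim L_p\ge2$, there is a set $M$ such that both $M$ and its complement support nonzero elements of $L_p$. Interchanging them if necessary, assume that $\|1_Mv\|^p\ge1/2$. For $v'=1_Mv/\|1_Mv\|$, inequality (3.4) gives $\rho(v')\le2^{1/q}\rho(v)$.

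There is a unit vector $x'$ of finite gauge, supported in $\Omega\setminus M$, with $xx'\ge0$. Indeed, normalize $1_{\Omega\setminus M}x$ if this is nonzero. Otherwise, normalize any nonzero $1_{\Omega\setminus M}u$ with $u\in C$; such a $u$ exists because $K(C)=L_p$. As $x'v'=0$, two applications of (3.5) give

$$\rho(x)\le k_p\rho(x')\le k_p^2\rho(v')\le\kappa_p\rho(v).$$

*Step 4. Proof of (3.3).*

Take $v=u/\|u\|$ with $0\ne u\in C$. Step 3 shows that $\rho(x)\le\kappa_p\|x\|/\|u\|$ for every $x$ of finite gauge. Such vectors form a dense cone, and $C$ is closed. Hence $C$ contains the ball of radius $\|u\|/\kappa_p$ about the origin. Taking the supremum over $u$ completes the proof. ∎

Thus every compact symmetric doubly convex subset of $L_p$ is finite dimensional, and every unbounded closed symmetric one is a subspace. The next example shows that $\kappa_p$ is optimal within the factor $2^{1/q}<\sqrt2$.

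**Example 3.3.** *In $\ell_p^2$, the constant $\kappa_p$ in (3.3) cannot be replaced by a number smaller than $k_p^2$.*

On the positive quadrant, define

$$N(s_1,s_2)=\begin{cases}\|(s_1,s_2)\|^{2-p}s_2^{p-1},&s_1\le s_2,\\ 4^{-1/q}\big((2-p)s_1+ps_2\big),&s_1\ge s_2.\end{cases}$$

The two pieces agree to first order on the diagonal. Also, $N(0,1)=1$, $N(1,0)=1/k_p$, and $N$ is nondecreasing in each variable. The derivative of $N(t,1)$ on $(0,1]$ is $(2-p)(t^{p/2}+t^{-p/2})^{-2/q}$, which increases. Hence $N$ is convex.

The function $N^*=N\circ J^{-1}$ is continuously differentiable in the open quadrant and equals $s_2$ where $s_1\le s_2$. For $0\le t\le1$, $N^*(1,t)$ is a fixed positive multiple of

$$\varphi(t)=(1+t^q)^{2/q-1}(q-2+qt^{q-1}).$$

Direct differentiation gives, for $0<t\le1$,

$$\varphi''(t)=(q-1)(q-2)\,t^{q-3}(1+t^q)^{2/q-3}(1-t^q)\big(q-(q-2)t\big)\ge0.$$

So $N^*$ is convex. Its normal derivative vanishes on both axes, so it too is nondecreasing in each variable.

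Now put $\rho(s_1,s_2)=N(|s_1|,|s_2|)$ for $s_1\le0$, and $\rho(s_1,s_2)=k_pN(|s_2|,s_1)$ for $s_1\ge0$. The functions $\rho$ and $\rho\circ J^{-1}$ are continuous and convex in each quadrant, and they do not decrease as one moves away from either axis. They are therefore convex. The doubly convex set $\{\rho\le1\}$ has $0$ in its interior, and its boundary contains $(-k_p,0)$ and $(1/k_p,0)$.

We now determine which sets generate a ball.

**Theorem 3.4.** *Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\Omega$, with $\dim L_p\ge2$. Let $G$ be a nonempty finite or countable set of real Borel functions in $L_p$. The following are equivalent:*

*(i) $0$ is an interior point of $\operatorname{dco}G$;*

*(ii) there is a Borel set $\Omega_0$ of full measure such that, for any distinct $\omega,\omega'\in\Omega_0$, the vectors $(u(\omega),u(\omega'))$, $u\in G$, lie in no closed half-plane bounded by a line through the origin.*

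*If these conditions hold and $R=\sup_{u\in G}\|u\|$, then*

$$B_{R/\kappa_p}(0)\subset\operatorname{dco}G\subset B_R(0), \tag{3.6}$$

*where $B_\infty(0)=L_p$.*

*Proof.* In Steps 1–3 we assume (ii), and put $K=K(\operatorname{dco}G)$. By (ii), the members of $G$ take both strict signs at each point of $\Omega_0$.

*Step 1. If $v,z\in K$, then $1_{\{vz>0\}}v\in K$.*

The cone $K$ is closed and doubly convex, and $1_MJv$ is a positive multiple of $J(1_Mv)$. Thus Theorem 3.1 gives $1_{\{vz\ge0\}}v\in K$ for all $v,z\in K$.

Enumerate $G$ as $u_1,u_2,\dots$, with repetitions if necessary. Set $v_0=v$ and

$$v_j=\lim_{n\to\infty}1_{\{v_{j-1}(nz+u_j)\ge0\}}v_{j-1}\in K.$$

This operation keeps the values where $vz>0$ and erases those where $vz<0$. On $\{z=0\}$, it erases the values where $vu_j<0$. Almost every point of $\{v\ne0\}$ satisfies $vu_j<0$ for some $j$. By dominated convergence, $v_j\to1_{\{vz>0\}}v$.

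*Step 2. We have $1_Mu\in K$ for every $u\in G$ and every Borel set $M$.*

Fix $u$, and let $\mathcal L$ be the family of Borel sets $M$ with $1_Mu\in K$. It contains $\emptyset$ and $\Omega$. By Step 1, it contains $\{uz>0\}$ for every $z\in K$.

Let $M_1,M_2\in\mathcal L$. Step 1 with $v=1_{M_1}u$ and $z=1_{M_2}u$ shows that $M_1\cap M_2\in\mathcal L$. With $v=u$ and $z=1_{M_1}u+1_{M_2}u$, it shows that $M_1\cup M_2\in\mathcal L$.

Now fix a Borel set $M$ and $\varepsilon>0$, and consider the finite measure $\nu=|u|^p\mu$. By Lusin's theorem, there are compact sets $F_1\subset M$ and $F_2\subset\Omega\setminus M$, both contained in $\Omega_0\cap\{u\ne0\}$, such that $\nu(\Omega\setminus(F_1\cup F_2))<\varepsilon$ and every member of $G$ is continuous on $F_1\cup F_2$.

Let $\omega\in F_1$ and $\omega'\in F_2$. By (ii), the vectors $(u_j(\omega),u_j(\omega'))$ generate $\mathbb R^2$ as a convex cone. So some finite nonnegative combination $z$ of members of $G$ has $uz>0$ at $\omega$ and $uz<0$ at $\omega'$.

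For fixed $\omega$, finitely many of these sets $\{uz<0\}$ cover $F_2$. The intersection of the corresponding sets $\{uz>0\}$ belongs to $\mathcal L$, misses $F_2$, and contains a relative neighborhood of $\omega$ in $F_1$. Finitely many such intersections cover $F_1$. Their union $M'\in\mathcal L$ satisfies

$$\|1_Mu-1_{M'}u\|^p=\nu(M\triangle M')<\varepsilon.$$

Since $K$ is closed, $M\in\mathcal L$.

*Step 3. Proof of (3.6) and (i).*

Suppose that $f\in L_q$ is nonnegative on $K$. By Step 2, $uf\ge0$ almost everywhere for each $u\in G$. Since both signs occur at almost every point, $f=0$. Hence $K=L_p$, and Theorem 3.2 gives the first inclusion in (3.6). The second holds because $B_R(0)$ is doubly convex.

*Step 4. Condition (i) implies (ii).*

Let $\mathcal P$ be the smallest set of everywhere defined functions that contains $G$ and is closed under the operations

$$\alpha x+\beta x',\qquad\left(\alpha x^{\langle p-1\rangle}+\beta x'^{\langle p-1\rangle}\right)^{\langle q-1\rangle},\qquad\alpha,\beta\ge0.$$

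Its closure in $L_p$ is a doubly convex cone containing $\operatorname{dco}G$. By (i), this closure is $L_p$.

Choose an everywhere positive Borel function $h\in L_p$ and a countable base $\{U_n\}$ of $\Omega$. Each function $\pm h1_{U_n}$ is the almost everywhere limit of a sequence in $\mathcal P$. Let $\Omega_0$ be the Borel set on which all these sequences converge to their stated limits.

Suppose that $\omega,\omega'\in\Omega_0$ are distinct and that

$$a\,x(\omega)\ge b\,x(\omega') \tag{3.7}$$

for all $x\in G$, where $a,b\in\mathbb R$. This inequality is equivalent to $a^{\langle p-1\rangle}x(\omega)^{\langle p-1\rangle}\ge b^{\langle p-1\rangle}x(\omega')^{\langle p-1\rangle}$, so both operations preserve it. It therefore holds on $\mathcal P$, and hence for all the functions $\pm h1_{U_n}$. Choosing $U_n$ to contain $\omega$ but not $\omega'$ gives $a=0$. Similarly, $b=0$. This proves (ii). ∎

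Finally, we apply these results to hulls of two and three points, and return to the algorithm.

**Corollary 3.5.** *In $L_p[0,1]$, with variable $t$, the following hold:*

*(1) $\operatorname{dco}\{1,t,-e^t\}$ contains $B_{1/\kappa_p}(0)$;*

*(2) the hull of two functions never has $0$ as an interior point;*

*(3) $\operatorname{dco}\{1,-t\}$ is not compact.*

*Proof.* (1) Let $0<t<t'<1$. The affine function $\alpha+\beta s$ that agrees with $e^s$ at $t$ and $t'$ has $\beta>0$. It also has $\alpha>0$, because $e^s/s$ decreases on $(0,1)$. So the three vectors in Theorem 3.4(ii) span $\mathbb R^2$ and have a vanishing combination with positive coefficients. They lie in no closed half-plane through the origin, and (3.6) applies with $R\ge1$.

(2) Two vectors of $\mathbb R^2$ always lie in such a half-plane.

(3) Put $C=\operatorname{dco}\{1,-t\}$. For $0\le c\le1$, the function $c-t$ lies in $K(C)$. By Theorem 3.1, $1_{[0,c]}Ju\in JC$ for every nonnegative $u\in C$. As in Step 2 of Theorem 3.2, it follows that $0\in C$ and that (3.4) holds for nonnegative $x$ and nonincreasing $g$.

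For $0<c<1$, take $x=c^{-1/p}1_{[0,c]}$ and $v=1$. Then $z=\max(x,v)=v+(1-c^{1/p})x$ has finite gauge. Moreover, $x=1_{[0,c]}z$ and $z-sv=(1-s/z)z$, and both multipliers are nonincreasing with values in $[0,1]$. Lemma 2.4 gives $\rho(x)\le k_p\rho(1)\le k_p$.

Thus $C$ contains the functions $k_p^{-1}c^{-1/p}1_{[0,c]}$. They have norm $k_p^{-1}$ and tend to zero almost everywhere as $c\downarrow0$, so $C$ is not compact. ∎

**Remark 3.6.** The correspondence $C\mapsto JC$ preserves closed doubly convex sets, hulls, balls about the origin, and the condition $K(C)=-K(C)$. It also preserves condition (ii) of Theorem 3.4, as seen after (3.7). Hence Theorems 3.2 and 3.4 hold in $L_q$, $q>2$, with the constant $\kappa_p$ of the conjugate exponent. There Theorem 3.1 says that a closed doubly convex set $D$ contains $1_{\{ww'\ge0\}}w$ for all $w,w'\in D$.

**Remark 3.7.** By Theorem 3.2, many usual constraint sets are not stable under (1.1). Examples are all infinite-dimensional compact symmetric convex sets and, in infinite-dimensional $L_p$, all order intervals $\{a\le x\le b\}$ with $a,b\in L_p$ and $a<0<b$.

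The iterate $y_n$ in (1.2) can leave $C$ under the hypotheses of [1, Theorem 3.1]. In $\ell_p^2$, take

$$C=\{(1,s):s\in\mathbb R\},\qquad A(s_1,s_2)=(0,s_2-1),\qquad x_0=x_1=(1,0),$$

with $T=S=I$ and the zero bifunction. The operator $A$ is $1$-inverse-strongly-monotone and vanishes at $(1,1)$, the only solution of its variational inequality. So the hypotheses hold for a small constant step $\lambda>0$.

Lemma 2.1 gives $Jw_1=(1+\gamma,\lambda)$, where $1+\gamma=\|w_1\|^{2-p}>1$. The first coordinate of $y_1$ is then $1+(1-\delta_1)\gamma+o(1-\delta_1)$ as $\delta_1\uparrow1$. Thus $y_1\notin C$ for $\delta_1<1$ close to $1$.

Replacing $y_n$ by $\Pi_Cy_n$ removes this difficulty. The proof in [1] uses the definition of $y_n$ only to bound $\phi(u,y_n)=\|u\|^2-2\langle u,Jy_n\rangle+\|y_n\|^2$ from above for points $u\in C$, and $\phi(u,\Pi_Cy)\le\phi(u,y)$ for such $u$ by [2].
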